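# The Exact Sample Size Condition for Convergence of Distributed Stochastic Gradient Tracking on the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the sample size $N_k$ must grow for distributed Riemannian stochastic gradient tracking with fixed step sizes to converge to a point. For nondecreasing $N_k$, bounded unbiased samples and an analytic cost, we prove that all agents converge almost surely to one stationary point if $\sum_k(\log k)/N_k<\infty$. Nothing is assumed about the set of stationary points. The condition is exact: for every nondecreasing schedule that violates it, the iterates can oscillate forever on a polynomial cost. In particular, summable noise variance is not enough, and $N_k\approx k\log^2k$ fails. The proof constructs approximate conservation laws with Lipschitz gradients for an arbitrary analytic function. It then shows that noise can raise the cost by at most $O((\log k)/N_k)$ between times $k$ and $2k$.

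## 1. Introduction

Orthogonality constraints arise in many learning problems over networks. We consider $N$ agents that communicate over a connected graph to solve
$$\min_{X\in\mathcal M} f(X):=\frac1N\sum_{i=1}^Nf_i(X),\qquad \mathcal M=\mathrm{St}(n,r)=\{X\in\mathbb R^{n\times r}:X^\top X=I_r\}.\tag{1}$$
Agent $i$ can only sample the gradient of $f_i$.

Zhao, Wang and Lei [1] proposed a gradient tracking method with fixed step sizes that averages $N_k$ samples at iteration $k$. They bound the smallest expected squared gradient norm along the run, and they recommend $N_k\approx k^a$ with $a>1$. Such a bound does not say that the agents settle on a solution. Stationary points of (1) often form continua, as in principal component analysis, and noise can move the iterates along them forever. We show that the exact condition preventing this is
$$\sum_{k\ge1}\frac{\log k}{N_k}<\infty.\tag{2}$$

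### 1.1. Related Works

Gradient tracking on the Stiefel manifold was introduced in [2] and extended to compact submanifolds in [3]. Its variable sample size version [1] builds on the Euclidean method of [4]. The nonconvex guarantees in these papers concern stationarity measures.

Without noise, bounded descent sequences of analytic functions converge by the Łojasiewicz inequality [5]. For stochastic gradient descent with steps $k^{-\gamma}$, the result of Tadić [6] needs $\gamma>3/4$, and that of Dereich and Kassing [7] needs $\gamma>2/3$. The diffusion version [8] needs variance $O(t^{-a})$ with $a>2$, which corresponds here to $N_k=k^a$ with $a>2$. Within the class of gradient-like diffusions treated in [8], that exponent is optimal.

Stratifications give more information than the Łojasiewicz inequality. They yield subsequential convergence of stochastic subgradient methods [9], and they have recently given sequential convergence of deterministic ones [10, 11]. Kong [12] gives a stochastic counterexample in which the total noise variance is infinite. We know of no earlier necessary and sufficient condition in our setting.

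Our vector fields are variants of those in the theory of Lipschitz stratifications [13–15], where estimates like Lemma 2 are also known. Our counterexample uses two familiar ideas: transport by state-dependent noise [16], and the logarithmic barrier heights of simulated annealing [17].

### 1.2. Contributions

(1) Under (2), all agents converge almost surely to one stationary point, for every analytic or smooth semialgebraic cost (Theorem 1). The squared gradient norm at the last iterate is $o(1/k)$. One consensus step per iteration suffices.

(2) If (2) fails, there is a polynomial cost and a bounded unbiased oracle for which the iterates diverge (Theorem 2). Thus $\sum 1/N_k<\infty$, the analogue of the Robbins–Monro condition, is insufficient.

(3) We prove two tools of separate interest. Every Lipschitz vector field is a gradient plus a field that nearly preserves a given level set of the cost (Lemma 6). Noise cannot lift the cost by more than a constant times its variance times $\log k$ (Lemma 8).

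Section 2 collects preliminaries and Section 3 states the algorithm. Section 4 contains the main results, Section 5 constructs the divergent example, and Section 6 concludes.

**Notations.** The Euclidean or Frobenius norm is $|\cdot|$, and $\operatorname{Lip}$ denotes a Lipschitz constant. The constant $C$ may change from line to line.

## 2. Preliminaries

### 2.1. Riemannian Geometry

The tangent projection at $X\in\mathcal M$ is $P_XY=Y-\frac12X(X^\top Y+Y^\top X)$, and $\operatorname{grad}f(X)=P_X\nabla f(X)$. The polar retraction is
$$\mathcal R_X(v)=(X+v)(I+v^\top v)^{-1/2}=X+v+O(|v|^2).$$
For $X_1,\dots,X_N\in\mathcal M$, let $\bar X$ be their Euclidean mean and let $D=(X_i-\bar X)_i$ be the disagreement. Let $\hat X$ be the polar factor of $\bar X$. Since $\bar X^\top\bar X=I-\frac1N\sum D_i^\top D_i$, we have $\hat X=\bar X+O(|D|^2)$.

### 2.2. Definable Functions

We fix a polynomially bounded o-minimal structure on the real field [18]. Examples are the semialgebraic sets and the globally subanalytic sets. Every analytic function on $\mathcal M$ is definable in the latter.

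We use cell decomposition, definable choice and uniform finiteness. We also use that $\dim(\bar S\setminus S)<\dim S$ for nonempty definable $S$, and that a definable $C^1$ function has finitely many critical values. A *family* depends definably on a parameter, which we often suppress. **Constants attached to a family do not depend on the parameter.**

**Proposition 1** (preparation [19]). Let $\phi_1,\dots,\phi_p$ be definable functions of $(q,u)\in\mathbb R^m\times\mathbb R$. There is a finite definable cover such that, on each member,
$$\phi_i=a_i(q)\,|u-\theta(q)|^{\lambda_i}\,b_i(q,u),\qquad |b_i-1|<\tfrac12,\qquad u\ne\theta(q),$$
with constant exponents $\lambda_i$.

### 2.3. Extension Theorems

**Proposition 2** (Fefferman–Shvartsman [20, Theorem 1.1]). Assign a nonempty compact convex subset of $\mathbb R^d$ to each point of a metric space. If every set of at most $2^d$ points has a $\Lambda$-Lipschitz selection, then the whole space has a $C_d\Lambda$-Lipschitz selection.

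**Proposition 3** (Whitney [21, Chapter VI]). Let $S\subset\mathbb R^d$ be closed. Suppose $V:S\to\mathbb R$ and $p:S\to\mathbb R^d$ satisfy $\operatorname{Lip}p\le\Lambda$ and
$$|V(y')-V(y)-p(y)\cdot(y'-y)|\le\Lambda|y'-y|^2.$$
Then $V$ extends to $\mathbb R^d$ with $\nabla V=p$ on $S$ and $\operatorname{Lip}\nabla V\le C_d\Lambda$.

## 3. Distributed Riemannian Stochastic Gradient Tracking Method

### 3.1. Assumptions and Algorithm

**Assumption 1.** The mixing matrix $W$ is symmetric and doubly stochastic, has a positive diagonal, and has a connected graph.

**Assumption 2.** Each $f_i$ is $C^3$ near $\mathcal M$, and $f|_{\mathcal M}$ is definable.

**Assumption 3.** The samples $G_i(X,\xi)$ are uniformly bounded and have mean $\operatorname{grad}f_i(X)$. Each agent draws fresh i.i.d. samples at each iteration.

Independence between agents is not needed. Let $F_{i,k}$ be the mean of $N_k$ samples at $X_{i,k}$. The algorithm of [1], with $t\ge1$ consensus steps, sets $Y_{i,0}=F_{i,0}$ and
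$$\begin{aligned}X_{i,k+1}&=\mathcal R_{X_{i,k}}\Big(P_{X_{i,k}}\Big[\alpha\sum_jW^t_{ij}X_{j,k}-\beta Y_{i,k}\Big]\Big),\\ Y_{i,k+1}&=\sum_jW^t_{ij}Y_{j,k}+F_{i,k+1}-F_{i,k}.\end{aligned}\tag{3}$$

Let $m_k=(F_{i,k}-\operatorname{grad}f_i(X_{i,k}))_i$, and let $\mathcal F_k$ be generated by the samples before iteration $k$. Hoeffding's lemma, with Hölder's inequality across agents, gives
$$\mathbb E[e^{p\cdot m_k}\mid\mathcal F_k]\le e^{C|p|^2/N_k}\quad\text{for all }p.\tag{4}$$

### 3.2. Reformulation

The following lemma is proved in Appendix A.

**Lemma 1.** Let $\alpha\in(0,1]$. There are $\delta_0,\bar\beta>0$, independent of $(N_k)$, such that the following holds when $|D_0|\le\delta_0$ and $0<\beta\le\bar\beta$. There are a constant $a_0>0$ and an $\mathcal F_k$-measurable tracking error $Z_k$ such that $z_k=(\hat X_k,a_0D_k,Z_k)$ stays in a compact definable set $K\subset\mathbb R^d$. The function
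$$\psi(z)=f(\hat X)+\tfrac12|a_0D|^2+\tfrac12|Z|^2$$
has a definable $C^1$ extension near $K$. With $\psi_k=\psi(z_k)$,
$$z_{k+1}=z_k-A(z_k)\nabla\psi(z_k)+L(z_k)m_k+O(|\nabla\psi(z_k)|^2+|m_k|^2),\tag{5}$$
$$\psi_{k+1}\le\psi_k-C^{-1}|\nabla\psi(z_k)|^2+C|m_k|^2.\tag{6}$$
The matrices $A$ and $L$ are Lipschitz on $K$, and $p\cdot Ap\ge C^{-1}|p|^2$ for all $p$.

The matrix $A$ need not be symmetric.

## 4. Main Results

### 4.1. Technical Lemmas

**Definition 1.** Let $g$ be $C^1$ near a compact set $K'\subset\mathbb R^d$, and let $y=(x_0,c)$ and $e=(v,w)$ lie in $\mathbb R^d\times\mathbb R$. A vector field $U$ on $K'$ is *$(y,e,\Lambda)$-adapted* if
$$\operatorname{Lip}U\le\Lambda,\qquad|U(x)-v|\le\Lambda|x-x_0|,\qquad|U\cdot\nabla g-w|\le\Lambda|g-c|.$$

Such a field moves the point $x_0$ at velocity $v$ and the level $c$ at velocity $w$. In Lemmas 3 and 4, $(K',g)$ is any family of such pairs. Lemmas 2–5 are proved in Appendix B.

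**Lemma 2.** For a family of maps $\phi:\mathbb R^j\to\mathbb R^p$, $j\ge1$, there is a family of nonempty closed sets $E$ with $\dim E<j$ such that $\phi$ is $C^2$ off $E$ and
$$|D\phi(u)|\le C|\phi(u)|/\operatorname{dist}(u,E).$$

**Lemma 3.** For a family of maps $\phi:\mathbb R^j\to\mathbb R^{d+1}$, the sets $E$ can be chosen so that a $(\phi(u),\partial_l\phi(u),C/\operatorname{dist}(u,E))$-adapted field exists for all $u\notin E$ and $l\le j$.

**Lemma 4.** For a family of closed sets $S\subset\mathbb R^{d+1}$, there are closed sets $S=S^0\supset\dots\supset S^{J}=\emptyset$, with $J\le C$, having the following properties. Each $S^i\setminus S^{i+1}$ is a manifold, with tangent spaces $T_y$ and orthogonal projections $\Pi_y$ onto them. For $y,y'\in S^i\setminus S^{i+1}$ and $\ell(y)=\operatorname{dist}(y,S^{i+1})$:

(i) $|\Pi_y-\Pi_{y'}|\le C|y-y'|/\ell(y)$ and $|(I-\Pi_y)(y'-y)|\le C|y'-y|^2/\ell(y)$.

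(ii) Every $e\in T_y$ has a $(y,e,C|e|/\ell(y))$-adapted field.

**Lemma 5.** Fix $\psi^*\in\mathbb R$. There is $\gamma\in(0,1/4]$ such that, for every small $c>0$, some field $U$ on $K$ satisfies
$$\operatorname{Lip}U\le C,\qquad|U|\le c^\gamma,\qquad|U\cdot\nabla\psi-c|\le C|\psi-\psi^*-c|.$$

Integrating a general Lipschitz field along a noisy path produces an error at every time scale. The next lemma avoids this loss by replacing the field with a gradient.

**Lemma 6.** Let $a,b\in K$ and $c\in\mathbb R$. Let $U$ be a field on $K$ with $\operatorname{Lip}U\le1$ and $|U(a)|\le1$, and put $p=A(a)^{-\top}U(a)$. There is $V:\mathbb R^d\to\mathbb R$ such that
$$\operatorname{Lip}\nabla V\le C,\qquad\nabla V(a)=p,\qquad V(b)-V(a)=p\cdot(b-a)+|b-a|^2,\tag{7}$$
$$|(A^\top\nabla V-U)\cdot\nabla\psi|\le C|\psi-c|\quad\text{on }K.\tag{8}$$
The constant is independent of $a,b,c$ and $U$.

*Proof.* Apply Lemma 4 to $g=\psi$ and $S=K\times\{c\}$, which we identify with $K$. All tangent vectors then have $w=0$. Add $a,b$ to every $S^i$. This only decreases $\ell$, so (i) and (ii) persist.

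Call a vector *good at $y$* if it is the value at $y$ of a $C$-Lipschitz field $U'$ with $|U'\cdot\nabla\psi|\le C|\psi-c|$ on $K$. We construct $V$ satisfying (7) such that $\eta=A^\top\nabla V-U$ is good at each point of $S^i$, by descending induction on $i$. Constants grow by a bounded factor at each stage. The case $i=0$ gives (8).

For $S^J=\{a,b\}$, Proposition 3 gives (7) with $\nabla V(b)=A(b)^{-\top}U(b)$. Then $\eta(a)=\eta(b)=0$.

Suppose $\eta$ is good on $S^{i+1}$. Take a Whitney partition of unity $(\chi_Q)$ of the complement of $S^{i+1}$. For each cube $Q$, let $\eta_Q$ be a field witnessing goodness at a nearest point of $S^{i+1}$. Set
$$\zeta=\sum_Q\chi_Q(\eta-\eta_Q),$$
extended by zero on $S^{i+1}$. On the support of $\chi_Q$ we have $|\eta-\eta_Q|\le C\ell$ and $|\nabla\chi_Q|\le C/\ell$. Hence $|\zeta|\le C\ell$ and $\operatorname{Lip}\zeta\le C$. By convexity, $\eta-\zeta$ is good everywhere.

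For $y\in S^i\setminus S^{i+1}$, positivity of $A$ gives a unique $\nu(y)\perp T_y$ with
$$\zeta(y)-A(y)^\top\nu(y)\in T_y.$$
Put $\nu=0$ on $S^{i+1}$. The vector $\nu(y)$ is $\zeta(y)$ multiplied by a bounded Lipschitz function of $(\Pi_y,A(y))$. Thus $|\nu|\le C\ell$, and (i) gives
$$\operatorname{Lip}\nu\le C,\qquad|\nu(y)\cdot(y'-y)|\le C|y'-y|^2\qquad(y,y'\in S^i).$$
For $y'\in S^{i+1}$ these bounds use $\ell(y)\le|y'-y|$.

Proposition 3 gives $V'$ with $V'=0$ and $\nabla V'=\nu$ on $S^i$, and $\operatorname{Lip}\nabla V'\le C$. Replace $V$ by $V-V'$. This preserves (7) and the values of $\eta$ on $S^{i+1}$. On $S^i\setminus S^{i+1}$, the new $\eta$ is
$$(\eta-\zeta)+(\zeta-A^\top\nu).$$
The second term is tangent and has size at most $C\ell$, so it is good by (ii). ∎

### 4.2. Preliminary Results

In this subsection, $N_k$ is nondecreasing and satisfies (2). Define
$$B_j=\{2^j,\dots,2^{j+1}\},\qquad\varepsilon_j=j/N_{2^j}+4^{-j}.$$
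Then $\sum_j2^j\varepsilon_j<\infty$.

**Lemma 7.** Almost surely, the following hold for all large $j$. First, $|m_k|^2\le C\varepsilon_j$ on $B_j$. Next, let $I=[s,s+\tau]\subset B_j$ and $c\in[\min_K\psi,\max_K\psi]$. Suppose $|\psi_k-c|\le h$ on $I$, where $h\ge\varepsilon_j$. Then
$$\max_{k\in I}|z_k-z_s|\le C_0\sqrt{\tau h}.\tag{9}$$
Moreover, if a field $U$ satisfies $\operatorname{Lip}U\le\Lambda$, $|U(z_s)|\le\Lambda$ and $|U\cdot\nabla\psi-w|\le\Lambda|\psi-c|$ on $K$, then
$$\big|U(z_s)\cdot A(z_s)^{-1}(z_{s+\tau}-z_s)+w\tau\big|\le C\Lambda\tau h+C|U(z_s)|\sqrt{\tau\varepsilon_j}.\tag{10}$$

*Proof.* The first claim follows from (4) and the Borel–Cantelli lemma. For the others, normalize $\Lambda=1$.

Lemma 6 associates to $(a,b,c,U,w)$ a function $V$ satisfying (7) and
$$|\nabla V\cdot A\nabla\psi-w|\le C|\psi-c|.$$
These properties involve $U$ only through the data $(a,b,c,p,w)$, which range over a bounded subset of a finite-dimensional space. Choose a $2^{-10j}$-net in that subset, and one function $V$ for each net point. This gives at most $2^{Cj}$ deterministic functions.

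Apply (4) to the martingale sums
$$\sum_k\nabla V(z_k)\cdot L(z_k)m_k\,\mathbf 1\{|\nabla V(z_k)|\le C2^{-l}\},\qquad 0\le l\le10j.$$
Take a union bound over the functions, the values of $l$ and the intervals. By Borel–Cantelli, eventually
$$\Big|\sum_{k=s}^{s+\tau-1}\nabla V(z_k)\cdot L(z_k)m_k\Big|\le C\sqrt{\tau\varepsilon_j}\,\Big(\max_{k\in I}|\nabla V(z_k)|+2^{-10j}\Big).$$

By (6), the sum of $|\nabla\psi(z_k)|^2+|m_k|^2$ over the steps of $I$ is at most $C\tau h$. Take $a=z_s$ and $b=z_{s+\tau}$, and expand along (5) the function $V$ of a nearest net point. The net errors are $O(\tau2^{-10j})=O(\tau h)$. Writing $M=\max_I|z_k-z_s|$, we obtain
$$p\cdot(b-a)+|b-a|^2+w\tau\le C\tau h+C\sqrt{\tau\varepsilon_j}\,(|p|+M).$$
Taking $U=0$ and stopping when $M$ is attained gives (9). Taking $\pm U$ then gives (10). ∎

**Lemma 8.** On the event of Lemma 7, there is a finite $C_*\ge1$ such that
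$$\psi_{s'}-\psi_s\le C_*\varepsilon_j$$
for all large $j$ and all $s\le s'$ in $B_j$.

*Proof.* Suppose not. Limits below are taken along a subsequence of $j$, refined when necessary. The *rise* of an interval $[s,s']$ is $\psi_{s'}-\psi_s$. By (6), one step rises by at most $C\varepsilon_j$.

A *climb* is a sequence of intervals $I\subset B_j$ on which $\psi$ stays in a band of height $h$ and rises by at least $h/2$, where
$$h/\varepsilon_j\to\infty,\qquad2^jh\to0.$$
Its length $\tau$ tends to infinity, and $\tau h\to0$. Any interval that rises across such a band contains a climb in that band: stop just before first reaching the top, and start just after the preceding last visit at or below the bottom. Since $2^j\varepsilon_j\to0$, climbs exist.

For a climb, define
$$\omega(\sigma)=\limsup_j\ h^{-1}\max\{\text{rise of a subinterval of length at most }\sigma\tau\}.$$
Call the climb *steady* if $\omega(0+)=0$. A climb that is not steady contains, along a subsequence, a climb of comparable height and of length $o(\tau)$.

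*Step 1: a steady climb exists.* Let $\Gamma(x,c,\rho)$ be the supremum of the $w\in[0,1]$ such that every subset of $K$ with at most $2^d$ points carries a field satisfying
$$\operatorname{Lip}U\le1,\qquad|U(z)|\le|z-x|+\rho,\qquad|U\cdot\nabla\psi-w|\le|\psi-c|.$$
This function is definable. Lemma 3, applied to the maps $c\mapsto(x',c)$, gives exceptional sets $E(x')$ with at most $C$ points each.

For a climb $I$ starting at $s$, put $\rho_I=C_0\sqrt{\tau h}$. For every $k\in I$,
$$\min\{1,\ C^{-1}\operatorname{dist}(\psi_k,E(z_s))\}\le\Gamma(z_k,\psi_k,\rho_I)\le Ch.\tag{11}$$
The lower bound follows by rescaling the field of Lemma 3, since $|z_k-z_s|\le\rho_I$. For the upper bound, Proposition 2 turns any feasible $w$ into a $C$-Lipschitz field with $|U(z_s)|\le2\rho_I$. Then (9) and (10) give $w\tau\le C\tau h$.

Suppose no climb is steady, and fix a small constant $\kappa$. We construct nested climbs $I_1\supset I_2\supset\dots\supset I_M$, with heights $h_l$ and starting times $s_l$. The climb $I_l$ crosses a band of height $\kappa h_l$ at distance at least $h_l/C$ from $E(z_{s_l})$, where $C$ is independent of $\kappa$. The climb in this band is not steady. It therefore contains a climb $I_{l+1}$ with
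$$\liminf_j h_{l+1}/h_l>0,\qquad h_{l+1}\le\kappa h_l,\qquad\rho_{I_{l+1}}/\rho_{I_l}\to0.$$
Choose $k\in I_M$ and set $\phi(\rho)=\Gamma(z_k,\psi_k,\rho)$. By (11), $h_l/C\le\phi(\rho_{I_l})\le Ch_l$ for $l<M$.

Apply Proposition 1 to $\Gamma$ in the variable $\rho$, and cut further at $|\theta|/2$ and $2|\theta|$. This covers $(0,\infty)$ by boundedly many intervals. Each either has endpoint ratio at most $4$, or is an interval on which $\phi$ is within a bounded factor of a monomial $a\rho^\lambda$. The exponents $\lambda$ lie in a fixed finite set.

If $M$ is large, two consecutive radii $\rho_{I_l},\rho_{I_{l+1}}$ with $l+1<M$ lie in one interval, necessarily of the second kind. If $\lambda\ne0$, then $h_{l+1}/h_l$ tends to $0$ or $\infty$. If $\lambda=0$, then $h_{l+1}/h_l\ge1/C$. For small $\kappa$, both cases are contradictions.

*Step 2: no climb is steady.* Take a steady climb and put $R=\sqrt{\tau h}$. Rescale by
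$$x_k=z_k/R,\qquad g(x)=\psi(Rx)/h,\qquad Q_k=(x_k,g(x_k)),$$
and measure durations $\sigma$ in units of $\tau$.

By (9), $|\Delta x|\le C\sqrt\sigma$ on every subinterval. Consequently, for each $\rho>0$, the climb can be cut into at most $n(\rho)$ consecutive *$\rho$-pieces* on which $Q$ has diameter at most $\rho$, with $n(\rho)$ independent of large $j$. To see this, first cut it into short windows in which $x$ has diameter at most $\rho/2$ and all rises of $g$ are at most $\rho/8$. Within a window, start a new piece when the range of $g$ would exceed $\rho/2$. Each new piece starts at least $3\rho/8$ lower than the previous one, while $g$ has total range at most $1$. Steps between pieces rise by $o(1)$.

Apply Lemma 4 to the graph of $g$ over $K/R$, a family with parameters $(R,h)$. We prove by induction on $i$:

> $(H_i)$ For every $\ell_0>0$, subintervals on which $\operatorname{dist}(Q_k,S^i)\ge\ell_0$ have rise of $g$ at most $o(1)$, uniformly.

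The statement $(H_0)$ is vacuous, and $(H_J)$ contradicts the definition of a climb.

Assume $(H_i)$. Consider a subinterval at distance at least $\ell_0$ from $S^{i+1}$, with $\ell_0\le1$, and put $\Lambda=C/\ell_0$. We shall choose small constants $\rho_1,\nu,\rho,\delta$, in that order.

Call $k$ a *contact* if $Q_k$ is within $\delta$ of $S^i$, and let $y_k\in S^i$ be a nearest point. Then $\ell(y_k)\ge\ell_0/2$. For $e=(v,w)\in T_{y_k}$, let $U$ be the field of Lemma 4(ii). Since $R\to0$, (10) applies to $z\mapsto RU(z/R)$. On any subinterval that starts at $k$ and has $Q$-diameter at most $\rho'$, where $\rho'\ge\delta$, it gives
$$|v\cdot A(z_k)^{-1}\Delta x+w\sigma|\le|e|\big(C\Lambda\rho'\sigma+C\Lambda\delta+o(1)\big).\tag{12}$$

Call a contact *steep* if $T_{y_k}$ contains a vector $(v,1)$ with $|v|\le\nu$. Choose $\rho_1$ so that $C\Lambda\rho_1\le1/4$ in (12), and require $\Lambda\delta\le\nu$. In each $\rho_1$-piece, (12) shows that the part beginning at the first steep contact has duration at most $C\nu+o(1)$. Together, these parts rise by at most $n(\rho_1)\omega(2C\nu)+o(1)$.

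Cut the remaining parts by the $\rho$-pieces. This gives at most $n'=n(\rho_1)+n(\rho)$ intervals without steep contacts. By $(H_i)$, stretches without contacts rise by $o(1)$. It remains to treat, in each interval, the stretch from its first contact $k$ to its last contact $k'$.

Let $\Delta=(\Delta x,\Delta g)=Q_{k'}-Q_k$ and $e=(v,w)=\Pi_{y_k}(y_{k'}-y_k)$. By Lemma 4(i),
$$|\Delta-e|\le C\Lambda\rho|\Delta|+C\delta.$$
The contact is not steep, so $|w|\le|v|/\nu$. If $\Lambda\rho/\nu$ is small, it follows that $|\Delta|+|e|\le C(|\Delta x|+\delta)/\nu$. Substituting in (12) and using positivity of $A^{-1}$ gives
$$C^{-1}|\Delta x|^2+\sigma\Delta g\le\frac{C\Lambda\rho}{\nu}|\Delta x|\,(|\Delta x|+\sigma)+C'\delta+o(1),$$
where $C'$ does not depend on $\delta$.

If $\sigma\ge\sqrt\delta$, Young's inequality yields
$$\Delta g\le C(\Lambda\rho/\nu)^2\sigma+C'\sqrt\delta+o(1).$$
Otherwise $\Delta g\le\omega(\sqrt\delta)+o(1)$. The total rise is therefore at most
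$$n(\rho_1)\omega(2C\nu)+C(\Lambda\rho/\nu)^2+n'\big(C'\sqrt\delta+\omega(\sqrt\delta)\big)+o(1).$$
Choosing $\nu$, then $\rho$, then $\delta$ makes the first three terms arbitrarily small. This proves $(H_{i+1})$. Steps 1 and 2 contradict each other, and the lemma follows. ∎

### 4.3. Main Results

**Theorem 1.** Let Assumptions 1–3 hold, with $\alpha$, $\beta$ and $D_0$ as in Lemma 1. If $N_k$ is nondecreasing and satisfies (2), then almost surely there is $X^*\in\mathcal M$ such that
$$\lim_{k\to\infty}X_{i,k}=X^*\ \text{ for all }i,\qquad\operatorname{grad}f(X^*)=0.$$
Moreover, almost surely,
$$\sum_k|f(\hat X_k)-f(X^*)|<\infty,\qquad|\operatorname{grad}f(\hat X_k)|^2+|D_k|^2=o(1/k).$$

*Proof.* Almost surely $\sum|m_k|^2<\infty$. By (6), $\sum|\nabla\psi(z_k)|^2<\infty$ and $\psi_k$ converges. Its limit $\psi^*$ is one of the finitely many critical values of $\psi$.

Applying Lemma 8 to all later blocks gives
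$$\psi_k-\psi^*\ge-C_*\sum_{i\ge j}\varepsilon_i\qquad(k\in B_j).$$

For an upper bound, fix a small $\kappa>0$, and let $c\ge C_*\varepsilon_j/\kappa$ be small. Suppose $\psi-\psi^*$ lies in $[c,(1+\kappa)c]$ at two times $s,s+\tau\in B_j$. By Lemma 8, it stays within $2\kappa c$ of $c$ between them. Lemmas 5 and 7 give
$$c\tau\le C\kappa c\tau+Cc^\gamma\sqrt{c\tau},$$
so $\tau\le Cc^{2\gamma-1}$. Summing over geometrically increasing bands, at most $Cc^{2\gamma-1}$ times in $B_j$ have $\psi_k-\psi^*\ge c$.

Put $1+\eta=1/(1-2\gamma)$. Then some time in $B_j$ has $\psi_k-\psi^*=O(\varepsilon_j+2^{-(1+\eta)j})$, and Lemma 8 carries this bound through $B_{j+1}$. Together with the lower bound and (6), this gives
$$|\psi_k-\psi^*|+|\nabla\psi(z_k)|^2=O\Big(\sum_{i\ge j}\varepsilon_i+2^{-(1+\eta)j}\Big)\qquad(k\in B_{j+1}).\tag{13}$$
The right side, multiplied by $2^j$, is summable in $j$. Hence the left side is $o(1/k)$ and is summable in $k$.

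Fix a countable dense subset of $K$. For each pair $a,b$ in it and each critical value $c$, take the function $V$ of Lemma 6 with $U=0$. Expand $V(z_{k+1})-V(z_k)$ using (5):

- The martingale terms have a convergent sum, since $\sum1/N_k<\infty$.
- The quadratic errors are summable.
- On the event $\psi^*=c$, the drift terms are summable by (8) and (13).

Thus, almost surely, $V(z_k)$ converges for all these functions with $c=\psi^*$. They are uniformly Lipschitz on $K$ and satisfy $V(b)-V(a)=|b-a|^2$, so they separate the points of $K$. Therefore $z_k$ has only one limit point. Since
$$|\nabla\psi|^2=|\operatorname{grad}f(\hat X)|^2+|a_0D|^2+|Z|^2,$$
all the claims follow. ∎

**Theorem 2.** There is a polynomial $f$ on $\mathrm{St}(10,5)$ with the following property. Let $\beta>0$ and $p<1$, and let $N_k$ be any nondecreasing schedule violating (2). There are an initial point and an oracle satisfying Assumption 3 such that, for $N=1$, the iterates (3) fail to converge with probability at least $p$.

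The proof is in Section 5. The same trajectory occurs on any network whose agents share the cost, the initial point and the samples.

**Corollary 1.** Suppose $N_k=\lceil k^a(\log k)^b\rceil$ for large $k$, with $a>0$. Almost sure convergence holds for all problems covered by Lemma 1 if and only if $a>1$, or $a=1$ and $b>2$. For $a>1$ and $b=0$, there is $\eta>0$ such that, almost surely,
$$|f(\hat X_k)-f(X^*)|+|\operatorname{grad}f(\hat X_k)|^2+|D_k|^2=O(k^{-a}\log k+k^{-1-\eta}).$$

*Proof.* Apply Theorems 1 and 2 and estimate (13). ∎

**Remark 1.** Exactness refers to the whole class of oracles in Assumption 3. The oracle in Theorem 2 is adversarial, and particular problems may need fewer samples. As in [1], the agents start near consensus. The constants obtained from definability are not explicit.

## 5. A Divergent Example

Noise of variance $1/N_k$ can cross a narrow barrier of height about $(\log k)/N_k$ in far fewer than $k$ steps. We use such crossings to drive the iterates along the stationary set at a speed comparable to that height.

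*Proof of Theorem 2.* Consider the torus of matrices whose $l$-th column is $\cos a_l\,e_{2l-1}+\sin a_l\,e_{2l}$, for $1\le l\le5$. Put $x=X_{2,1}$, $y=X_{4,2}$, $\theta=X_{6,3}$ and $u=y/x^2$. For a small absolute constant $\kappa$, define the polynomial
$$f=x^{12}\phi(y/x^2,\theta)+X_{10,5}^4,\qquad\phi(u,\theta)=u^6-\tfrac{15}2u^4+12u^2+1+\kappa^2\theta u.$$
Start with $a_2=a_3=a_4=0$ and with $a_1,a_5>0$ small.

*Step 1: the oracle.* At iteration $k$, a sample is
$$\operatorname{grad}f+\xi\,(b_k\,\partial_{a_2}X+b_k'\,\partial_{a_4}X),$$
where $\xi$ is a fair sign and $b_k,b'_k\in[0,1]$. The torus is invariant under (3), which becomes
$$a_l\leftarrow a_l-\arctan\big(\beta(\partial_{a_l}f+\text{noise}_l)\big).$$

The deterministic sequence $a_5$ is strictly decreasing, so it determines $k$. Each batch mean of signs takes finitely many values. If the positive numbers $b'_k$ decrease fast enough, the pair $(k,a_4)$ therefore determines all earlier batch means. We may thus let $b_k$ depend on the history and still obtain an oracle of the form $G(X,\xi)$. Off the countable set of reachable states, we set the noise to zero.

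*Step 2: the dynamics.* Let $m$ be the batch noise in the second column. Put $\vartheta=\operatorname{artanh}\theta$ and $\chi=12\phi-2u\phi_u$. For small $x$, $|u|\le4$ and $m=O(x^6)$, one step gives
$$\begin{aligned}\Delta(x^2)&=-2\beta x^{12}(\chi+O(x^2)),\qquad\Delta(x^{-10})=10\beta(\chi+O(x^2)),\\ \Delta\vartheta&=-\beta\kappa^2x^{12}u\,(1+O(x^2)),\\ \Delta u&=-\beta x^8\phi_u-\beta x^{-2}m\cos a_2+O(x^{10}).\end{aligned}\tag{14}$$

We have $\phi_u=6u(u^2-1)(u^2-4)+\kappa^2\theta$. Hence the *middle well* $|u|\le\kappa$ and the *side wells* $|u-2\sigma|\le\kappa$, $\sigma=\pm1$, are invariant when the noise is off. By (14):

- In the middle well, $\chi=12+O(\kappa)$, so $x$ decreases, and $\Delta\vartheta/\Delta(x^2)=O(\kappa^3)$.
- In side well $\sigma$, $\chi=-84+O(\kappa)$, so $x$ increases, and $\Delta\vartheta/\Delta(x^2)=-\sigma\kappa^2/84+O(\kappa^3)$.

For a constant $c_1=c_1(\beta)>0$ chosen below, put
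$$w_j=\min\Big\{1,\frac{c_1j2^j}{3^6N_{2^{j+1}}}\Big\},\qquad h_j=(2^{-j}w_j)^{1/6}.$$
Since (2) fails, $\sum w_j=\infty$. Discard the indices with $w_j<j^{-2}$ or $j<j_0$, where $j_0$ is large. Keep one parity class for which the sum still diverges, and call the corresponding blocks $B_j$ *active*.

*Step 3: hopping between wells.* Suppose that, in an active block, we wish to change wells when $x=x_*$, with $x_*^2\le3h_j$. Set $T=x_*^{12}/(c_1j)$. Until the target well is reached, use $b_k=\sqrt{N_kT}\le1$ when $|u|\le3$, and $b_k=0$ otherwise.

When it is on, the noise is symmetric with variance $T$. By Hoeffding's inequality,
$$\mathbb P(|m|>4\sqrt{Tj})\le2e^{-8j}.$$
These probabilities have an arbitrarily small sum over all steps when $j_0$ is large. We may therefore analyze the process with such values of $m$ replaced by zero. The noise remains symmetric, its variance is $(1-o(1))T$, and $m=O(x_*^6)$. Steps in $u$ are $O(x_*^4)$, so $|u|\le4$ and the target cannot be jumped over.

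Put $t_*=2^{j/100}x_*^{-8}$. During $3j^2t_*$ steps, (14) gives $x=(1+o(1))x_*$, and $\vartheta$ changes by $o(h_j)$.

Assume the target lies to the right, the other case being symmetric. Let
$$C_1=1+\max_{|u|\le4,\,|\theta|\le1}|\phi_u|,\qquad\lambda=4C_1c_1j/\beta.$$
When the noise is on, its symmetry and (14) give
$$\mathbb E[e^{\lambda\Delta u}\mid\mathcal F_k]\ge e^{-C_1\lambda\beta x_*^8}\Big(1+(1-o(1))\frac{\lambda^2\beta^2T}{2x_*^4}\Big)\ge1+\tfrac12\lambda\beta x_*^8.$$
The final bound also holds when $u<-3$, because the drift there points to the right.

Choose $c_1$ so that $e^{8\lambda}\le2^{j/100}$. Since $e^{-4\lambda}\le e^{\lambda u}\le e^{4\lambda}$, optional stopping bounds the expected remaining duration of the hop, within the above horizon, by $t_*$. Applying Markov's inequality $j^2$ times, the hop ends within $3j^2t_*$ steps except with probability $2^{-j^2}$. There are at most $2^j$ hops in $B_j$. For large $j_0$, all hops succeed and no truncation occurs, with probability at least $p$.

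*Step 4: cycles.* Assign a sign $\sigma_j$ to each active block. Outside hops, set $b_k=0$. From time $2^j$, repeat the following cycle, starting no new cycle after time $\frac32\,2^j$:

1. Hop from the middle well to side well $\sigma_j$.
2. Wait until $x^2\ge2h_j$.
3. Hop back to the middle well.
4. Wait until $x^2\le h_j$.

The preceding block is inactive, so (14) gives $50\beta2^j\le x^{-10}\le130\beta2^j$ at time $2^j$. Thus $x^2<h_j$ at that time, and the first cycle lasts at most $2^j/4$ steps. Every later cycle lasts $\Theta(h_j^{-5})=o(2^j)$ steps. The block therefore contains $\Theta(2^jh_j^5)$ cycles, a number that tends to infinity.

The first cycle changes $\vartheta$ by $O(h_j)$. By Steps 2 and 3, each later cycle changes it by
$$-\sigma_j\kappa^2h_j\big(1/84+O(\kappa)+o(1)\big).$$
So the cycles of $B_j$ change $\vartheta$ by $-\sigma_j\Theta(w_j)$, with deterministic constants. Outside cycles, the total variation of $\vartheta$ is at most $C(1+\sum_jh_j)<\infty$.

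Since $\sum w_j=\infty$ over the active blocks, we can alternate $\sigma_j$ over successively longer groups of blocks so that $\limsup\vartheta_k=\infty$ and $\liminf\vartheta_k=-\infty$. The entry $X_{6,3}$ then has both $1$ and $-1$ as limit points. ∎

## 6. Conclusion

For nondecreasing sample sizes and bounded unbiased samples, $\sum(\log k)/N_k<\infty$ is the exact condition under which fixed-step Riemannian gradient tracking converges on all analytic costs. The logarithm measures the height of the barriers that noise can cross in the available time. It remains open whether the logarithm is needed for isotropic noise, and what the exact condition is for nonmonotone schedules.

## Appendix A. Proof of Lemma 1

Replace $W$ by $W^t$, and let $\Pi$ subtract the mean over agents. On the range of $\Pi$, both $W$ and $I-\alpha(I-W)$ have norm less than $1$. We omit $k$ and mark the next iterate by $+$. Constants in this appendix do not depend on $\beta\le1$ or on $a_0\ge1$.

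By (3), $\bar Y=\bar F$ and $\Pi Y^+=W\Pi Y+\Pi(F^+-F)$. Hence $|Y|\le C$. The normal component of $X_j-X_i$ at $X_i$ is $O(|D|^2)$. With $P=P_{\hat X}$ and $e=|D|^2+\beta^2|Y|^2$, we obtain
$$X_i^+-X_i=-\alpha[(I-W)D]_i-\beta PY_i+O(e).\tag{15}$$
Thus $|D^+|\le\lambda|D|+C|D|^2+C\beta|Y|$ for some $\lambda<1$. Choosing first $\delta_0$ and then $\bar\beta$ small keeps $|D|\le\delta_0$ forever.

Put $g_i=\operatorname{grad}f_i(X_i)$, $G=\operatorname{grad}f(\hat X)$ and $Z=\Pi(Y-m)$. Then $Z$ is bounded and $\mathcal F_k$-measurable, and $Y_i=\bar g+Z_i+m_i$. Let $H_i$ be the derivative at $\hat X$ of the ambient map $X\mapsto P_X\nabla f_i(X)$. Taylor expansion gives
$$\bar g=G+\frac1N\sum_iH_iD_i+O(e),\qquad g_i^+-g_i=H_i(X_i^+-X_i)+O(e).$$
Together with (3) and (15), this yields
$$\begin{aligned}\hat X^+-\hat X&=-\beta P(\bar g+\bar m)+O(e),\\ D^+-D&=-\alpha(I-W)D-\beta P(Z+\Pi m)+O(e),\\ Z^+-Z&=-(I-W)(Z+m)+\Pi(g^+-g).\end{aligned}\tag{16}$$
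Also, $|Y|\le C(|G|+|D|+|Z|+|m|)$.

Let $K$ be the product of $\mathcal M$ and two closed balls in the range of $\Pi$. Extend $f$ near $\mathcal M$ by composing it with the polar factor map. Then $\nabla\psi=(G,a_0D,Z)$ on $K$, and (16) is (5) with
$$A=\begin{pmatrix}\beta I&O(\beta)&0\\0&\alpha(I-W)&O(a_0\beta)\\O(\beta)&O(1/a_0)&I-W+O(\beta)\end{pmatrix}.$$
All blocks of $A$ and $L$ are Lipschitz functions of $\hat X$, because $f_i\in C^3$. The symmetric part of $A$ is uniformly positive definite if $a_0$ is large and $\beta$ is then small.

Finally, (15), (16) and Young's inequality give, for some $\lambda'<1$,
$$\begin{aligned}f(\hat X^+)&\le f(\hat X)-\tfrac\beta2|G|^2+C(e+|m|^2),\\ |D^+|^2&\le\lambda'|D|^2+C\beta^2|Y|^2,\\ |Z^+|^2&\le\lambda'|Z|^2+C(e+|m|^2).\end{aligned}$$
Add these with weights $1$, $a_0^2/2$ and $1/2$. A large $a_0$ absorbs the terms $C|D|^2$. A small $\beta$ then absorbs $Ca_0^2\beta^2|Y|^2$, up to a multiple of $|m|^2$. This proves (6). ∎

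## Appendix B. Proofs of Lemmas 2–5

*Proof of Lemma 2.* It suffices to treat one component of $\phi$ and one variable $u_l$. Put the origin and the points near which $\phi$ is not $C^2$ into $E$, and set $\partial_l\phi=0$ where it is undefined. Apply Proposition 1 to $\phi$ and $\partial_l\phi$ in the variable $u_l$. Add to $E$ the boundaries of the fibers of the resulting cover.

Let $\rho=\operatorname{dist}(u,E)>0$. The open ball of radius $\rho$ about $u$ lies in one member of the cover, so $|u_l-\theta|\ge\rho$. On the segment of length $\rho$ centered at $u$ in direction $l$, both $|\phi|$ and $|\partial_l\phi|$ vary by bounded factors. The mean value theorem gives $\rho|\partial_l\phi(u)|\le C|\phi(u)|$. ∎

*Proof of Lemma 3.* Fix $l$, and work where $\phi$ is differentiable. The *cost* of a $2^d$-tuple in $K'$ is the infimum of the $\Lambda$ for which it carries a $(\phi(u),\partial_l\phi(u),\Lambda)$-adapted field. Let $\Lambda(u)\in[0,\infty]$ be the supremum of these costs. It is definable. By Proposition 2, it suffices to prove $\Lambda(u)\le C/\operatorname{dist}(u,E)$.

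Write $\phi=(\phi^{(1)},\phi^{(2)})\in\mathbb R^d\times\mathbb R$. Given any family of tuples $(x_i(u))_i$, apply Lemma 2 to $\phi$ and to each of
$$x_i-x_{i'},\qquad x_i-\phi^{(1)},\qquad g(x_i)-\phi^{(2)}.$$
The resulting inequalities say that $U(x_i)=\partial_lx_i(u)$ is a well-defined adapted field on the tuple. So the tuple has cost at most $C/\operatorname{dist}(u,E)$. Where $\Lambda(u)<\infty$, choose definably a tuple of cost at least $\Lambda(u)/2$. This gives the required bound at those points.

It remains to show that $\{\Lambda=\infty\}$ has empty interior, since its closure can then be added to $E$. Suppose it contains a ball $B$ for some parameter. For $s>0$, choose definably tuples of cost at least $1/s$ on $B$, and treat $s$ as a parameter. Their exceptional sets satisfy $\operatorname{dist}(u,E_s)\le Cs$ on $B$. The set $\{(u,s):s>0,\ u\in E_s\}$ has dimension at most $j$, but its frontier contains $B\times\{0\}$. This is impossible. ∎

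*Proof of Lemma 4.* Suppose $\dim S\le j$. If $j=0$, remove the boundedly many points one at a time, with $T_y=\{0\}$.

Otherwise, at each smooth point of dimension $j$, choose the coordinate $j$-plane with the largest projection Jacobian. Cell decomposition then writes $S$, up to a family of smaller dimension, as boundedly many disjoint $C^2$ graphs with bounded derivatives over open subsets of coordinate planes.

Let $\phi:O\to S$ parametrize one of these graphs, extended by zero off $O$. Choose $E$ to contain $\partial O$, the exceptional set of Lemma 3, and that of Lemma 2 for $D\phi$. Let $S^1$ be the closure of $S\setminus\phi(O\setminus E)$.

Consider $y=\phi(u)\notin S^1$. Along the segment from $u$ to a nearest point of $E$, the map $\phi$ is Lipschitz and tends to a point of $S^1$. Hence $\ell(y)\le C\operatorname{dist}(u,E)$.

Property (ii) now follows from Lemma 3 by taking linear combinations. For (i), write $y'=\phi(u')$. If $|u'-u|\le\frac12\operatorname{dist}(u,E)$, use $|D^2\phi|\le C/\operatorname{dist}(\cdot,E)$. Otherwise $|y'-y|\ge\ell(y)/C$, and (i) is immediate.

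The set $S^1$ consists of one fewer graph and a family of smaller dimension. Induction on the dimension and on the number of graphs completes the proof. ∎

*Proof of Lemma 5.* Assume $\psi^*=0$. Call $(b,\Lambda,c)$ *bad* if some $2^d$-tuple in $K$ carries no field with
$$|U|\le b,\qquad\operatorname{Lip}U\le\Lambda,\qquad|U\cdot\nabla\psi-c|\le\Lambda|\psi-c|.$$
Choose definably a tuple $(x_i(b,\Lambda,c))_i$ that witnesses this whenever the triple is bad. Apply Lemma 2, in the variable $c$, to $x_i-x_{i'}$ and $\psi(x_i)-c$.

For fixed $(b,\Lambda)$, the exceptional set is finite, so its distance from $c$ is at least $c$ for small $c>0$. The vectors $U(x_i)=c\,\partial_cx_i$ then satisfy the last two inequalities with a constant $C_2$ independent of $(b,\Lambda)$. They also tend to zero as $c\downarrow0$. Indeed, each component has a limit by definability, and a nonzero limit would make $x_i$ unbounded.

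Thus, for every $b>0$, the triple $(b,C_2,c)$ is not bad for small $c$. The definable function
$$b(c)=\inf\{b>0:(b,C_2,c)\text{ is not bad}\}$$
therefore tends to zero. Polynomial boundedness gives $b(c)<c^\gamma$ for some $\gamma\in(0,1/4]$ and all small $c$. Proposition 2 completes the proof. ∎
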